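\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Worst-Case Loss of Single-Letter Coding in Broadcast Channels With Degraded Message Sets and Message Cognition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete memoryless broadcast channel in which one receiver decodes only a common message. Each of $K$ further receivers also decodes a private common message and an individual message, and knows the individual messages of the others. Without secrecy and for $K=2$, we prove that superposition coding achieves at least $8/9$ of the capacity region of every channel. This constant is attained even without individual messages, and no extension to a fixed number of letters improves it. We also find the exact constant for every $K$; it decreases to about $0.847$. For $K=2$ and any number of independent parallel packet erasure subchannels, we determine the capacity region in the limit of long packets. Under joint secrecy, with no public message and with all legitimate receivers more capable than the eavesdropper, the worst-case fraction achieved by the standard single-letter region is exactly $1/K$, the guarantee of plain time division. This disproves the joint and individual secrecy capacity theorems stated for more capable channels by Mansour, Schaefer and Boche. For a single confidential message and two more capable receivers, the secrecy capacity can exceed the Chia--El Gamal bound by a factor arbitrarily close to $3/2$.
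\end{abstract}

\begin{IEEEkeywords}
broadcast channel, degraded message sets, message cognition, superposition coding, joint secrecy, more capable channels, erasure channels.
\end{IEEEkeywords}

\section{Introduction}

K\"orner and Marton proved that superposition coding is optimal for the two-receiver broadcast channel (BC) with degraded message sets \cite{KM}. With more receivers it remains optimal for several classes of channels \cite{DT,SV}. Nair and El Gamal improved on it by indirect decoding when one of three receivers wants the private message \cite{NE}. When two of the three want it, indirect decoding gives no improvement \cite{NW}, and the optimality of superposition coding was posed as \cite[Open Problem 8.2]{EK}. Nair and Yazdanpanah gave a negative answer, using a two-letter code for a product of binary erasure channels \cite{NY}. A two-letter gain has recently been found for Marton's inner bound as well \cite{HLL}. Examples of this kind show that a gap exists, but not how large it can be.

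The secrecy problem has a similar history. Csisz\'ar and K\"orner solved it for one legitimate receiver \cite{CK}. For two, Chia and El Gamal gave an inner bound \cite{CE}. It is tight for reversely degraded products \cite{KTW} and when both receivers are less noisy than the eavesdropper. Mansour, Schaefer and Boche combined degraded message sets, secrecy and message cognition in one model, motivated by bidirectional relaying \cite{MSB}. They stated single-letter capacity regions for general channels without secrecy \cite[Theorem 1]{MSB}, and for more capable receivers under joint and individual secrecy \cite[Theorems 5 and 6]{MSB}. Their converses produce one auxiliary variable per legitimate receiver and then fix each at its best value. This step changes the input law differently for the two receivers, so the resulting bounds need not hold for one common law. The example of \cite{NY} contradicts the first of these theorems. We know of no earlier counterexample to the other two.

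In this paper we ask how much is lost by requiring one single-letter auxiliary variable to serve all legitimate receivers. With $K$ such receivers, the answers are as follows.

\begin{itemize}
\item Without secrecy, the capacity region of every channel lies within $\gamma_K$ times the superposition region, where $\gamma_2=9/8$ and $\gamma_K$ increases to about $1.181$. Each $\gamma_K$ is attained (Theorem~\ref{th:gap}). For $K=2$, no fixed number of letters improves the constant (Corollary~\ref{co:letters}).
\item For $K=2$ and independent parallel packet erasure subchannels with arbitrary erasure probabilities, the capacity region per packet bit converges to an explicit polytope as the packets grow (Theorem~\ref{th:erasure}). This is the long-packet version of the class used in \cite{NY}.
\item Under joint secrecy, with more capable receivers and no public message, the worst-case factor is $K$, for any fixed number of letters (Theorem~\ref{th:secrecy}). Hence Theorems 5 and 6 of \cite{MSB} are false. For one confidential message and $K=2$, the worst-case factor of the Chia--El Gamal bound is at least $3/2$ (Theorem~\ref{th:single}).
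\end{itemize}

Several tools come from elsewhere. Our general outer bound uses an auxiliary receiver in the sense of Gohari and Nair \cite{GN}. The estimates for randomly erased observations adapt standard facts on extensions and correlation gaps of submodular functions \cite{Lov,CCPV,ADSY}. The codes are built from product codes \cite{Elias} and ramp secret sharing \cite{BM}. The idea of gaining rate from inputs that are dependent across subchannels and time is due to \cite{NY}.

Section~\ref{se:ns} treats general channels without secrecy, Section~\ref{se:er} treats erasure channels, and Section~\ref{se:sec} treats secrecy. The lemmas are proved in the Appendix.

\subsection*{Notation}
All alphabets are finite. We write $X^n=(X_1,\dots,X_n)$ and $X_i^n=(X_i,\dots,X_n)$. An auxiliary variable $U$ is always conditionally independent of the channel outputs given the input. The $\ell$th unit vector is $e_\ell$, and $x^+=\max(x,0)$. For a region $\mathcal R$, the set $\gamma\mathcal R$ is obtained by multiplying all rates by $\gamma$.

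\section{BC With Degraded Message Sets and Message Cognition}
\label{se:ns}

\subsection{System Model}
A discrete memoryless BC has input $X$ and outputs $Y_1,\dots,Y_K,Z$, where $K\ge2$. The messages $M_c,M_0,M_1,\dots,M_K$ are independent and uniform, with rates $R_c,R_0,R_1,\dots,R_K$.

\begin{definition}
A code of length $n$ maps the messages to $X^n$. Receiver $Z$ estimates $M_c$ from $Z^n$. Receiver $Y_k$ estimates $(M_c,M_0,M_k)$ from $Y_k^n$ and the messages $M_j$ with $1\le j\le K$, $j\ne k$. The capacity region $\mathcal C$ is the closure of the set of rate tuples attainable with vanishing average error probability.
\end{definition}

For $K=2$ this is the model of \cite{MSB}. If also $R_1=R_2=0$, it is the problem of \cite{NW,NY}. Throughout, we put
\[
T_k=R_0+R_k .
\]
The superposition region $\mathcal S$ consists of the nonnegative tuples that satisfy, for some $(U,X)$ and all $k$,
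\begin{equation}\label{eq:S}
R_c\le I(U;Z),\qquad T_k\le I(X;Y_k|U),\qquad R_c+T_k\le I(X;Y_k).
\end{equation}
The alphabet of $U$ can be bounded by the support lemma \cite[Appendix C]{EK}. Let $\mathcal S_n$ be $1/n$ times the superposition region of $n$ channel uses. We need three elementary lemmas.

\begin{lemma}\label{le:multi}
The region $\mathcal C$ is the closure of $\bigcup_n\mathcal S_n$.
\end{lemma}

\begin{lemma}\label{le:tele}
Let $W$ and $Z$ be outputs of a memoryless channel, and let $(U,X^n)$ be arbitrary. With $U_i=(U,W^{i-1},Z_{i+1}^n)$,
\[
I(X^n;W^n|U)-I(X^n;Z^n|U)=\sum_{i=1}^n\big[I(X_i;W_i|U_i)-I(X_i;Z_i|U_i)\big].
\]
\end{lemma}

\begin{lemma}\label{le:f}
Let $V_1,\dots,V_L$ be outputs of a memoryless channel that are independent given the input, and fix $(U,X^n)$. For $p\in[0,1]^L$, let $S$ be a random set, independent of all these variables, that contains each pair $(\ell,i)$ independently with probability $p_\ell$. Put $V_S=(V_{\ell i})_{(\ell,i)\in S}$ and
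\[
f(p)=\tfrac1n I(X^n;V_S|U,S).
\]
Then $f$ is a polynomial with $f(0)=0$ and $0\le\partial_\ell f\le\log|\mathcal V_\ell|$. Every $\partial_\ell f$ is nonincreasing in every coordinate.
\end{lemma}

\subsection{Outer Bound}
For an input law $Q$ and $t\in\mathbb R_+^K$, define
\[
\sigma_Q(t)=\max_{U:\,X\sim Q}\Big[I(U;Z)+\sum_k t_kI(X;Y_k|U)\Big].
\]

\begin{proposition}\label{pr:outer}
For every tuple in $\mathcal C$ there is an input law $Q$ such that $R_c+T_k\le I(X;Y_k)$ for all $k$ and
\begin{equation}\label{eq:outer}
R_c+\E\big[\max_k B_kT_k\big]\le\sigma_Q(t)\qquad\text{for all }t\in[0,1]^K,
\end{equation}
where the $B_k$ are independent Bernoulli variables with means $t_k$.
\end{proposition}

\begin{IEEEproof}
First take a tuple in $\mathcal S_n$, obtained from $(U,X^n)$. Let $Q$ be the average of the laws of $X_1,\dots,X_n$. Then $I(X^n;Y_k^n)\le nI(X;Y_k)$, which gives the first claim. Likewise $I(X^n;Z^n)\le nI(X;Z)$.

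Let the auxiliary receiver $W$ observe conditionally independent copies of $Y_1,\dots,Y_K$, with the $k$th copy erased independently with probability $1-t_k$. Apply Lemma~\ref{le:f} to these copies. The function $f$ is nondecreasing and concave in each coordinate, and $f(e_k)\ge T_k$. Hence
\[
\tfrac1nI(X^n;W^n|U)=f(t)\ge\E f(B_1,\dots,B_K)\ge\E\big[\max_kB_kT_k\big].
\]
It follows that
\begin{align*}
R_c+\E\big[\max_kB_kT_k\big]
&\overset{(a)}\le I(X;Z)+\tfrac1n\big[I(X^n;W^n|U)-I(X^n;Z^n|U)\big]\\
&\overset{(b)}= I(X;Z)+I(X;W|U')-I(X;Z|U')\\
&\overset{(c)}\le I(U';Z)+\sum_kt_kI(X;Y_k|U')\le\sigma_Q(t).
\end{align*}
Here $(a)$ uses $nR_c\le I(X^n;Z^n)-I(X^n;Z^n|U)$. Step $(b)$ is Lemma~\ref{le:tele} with a uniform time index $\tau$, $U'=(U_\tau,\tau)$ and $X=X_\tau$. Step $(c)$ holds because the components of $W$ are independent given $X$.

A general tuple in $\mathcal C$ is a limit of such tuples, by Lemma~\ref{le:multi}. Pass to a subsequence along which the input laws converge. Since the alphabet of $U$ is bounded, $\sigma_Q(t)$ is upper semicontinuous in $Q$, so the inequalities hold in the limit.
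\end{IEEEproof}

For $K=2$, the left side of \eqref{eq:outer} is $R_c+t_1T_1+t_2T_2-t_1t_2\min(T_1,T_2)$. Without its last term, \eqref{eq:outer} would be an inequality satisfied by superposition coding.

\subsection{The Worst-Case Loss of Superposition Coding}

\begin{theorem}\label{th:gap}
Let
\begin{equation}\label{eq:gamma}
\gamma_K=\max_{0<s<1}\ \frac1s\left[1-\frac{(1-s)^2}{(1-s/K)^K}\right].
\end{equation}
Every channel satisfies $\mathcal S\subseteq\mathcal C\subseteq\gamma_K\mathcal S$. For some channel with $2^K$ inputs no smaller constant is valid, even when $R_1=\dots=R_K=0$. Moreover $\gamma_2=9/8$, and $\gamma_K$ increases to $\max_{0<s<1}[1-(1-s)^2e^s]/s\approx1.181$.
\end{theorem}

\begin{IEEEproof}
Write $\kappa=1-(1-s/K)^K$, so that $0<\kappa<s$ for $0<s<1$. The expression in \eqref{eq:gamma} equals
\[
1+\frac{(1-s)(s-\kappa)}{s(1-\kappa)} .
\]
It exceeds $1$ and tends to $1$ at both ends of the interval, so the maximum exists. For $K=2$ it equals $\frac98-\frac{(3s-2)^2}{8(2-s)^2}$. The last claim holds because $(1-s/K)^K$ increases to $e^{-s}$.

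\emph{1. Converse.} Fix a tuple in $\mathcal C$ and the law $Q$ of Proposition~\ref{pr:outer}. The third constraint of \eqref{eq:S} already holds. The nonnegative vectors $(R_c,T_1,\dots,T_K)$ that satisfy the first two for some $U$ with $X\sim Q$ form a compact, convex and downward closed set. By separation, it is therefore enough to prove
\[
R_c+\sum_kt_kT_k\le\gamma_K\,\sigma_Q(t)\qquad\text{for all nonzero }t\in\mathbb R_+^K .
\]
The remaining nonnegative weight vectors follow by scaling and continuity.

Put $s=\sum_kt_k$ and $\bar T=\sum_kt_kT_k/s$. A constant $U$ gives
\begin{equation}\label{eq:one}
s(R_c+\bar T)\le\sigma_Q(t),
\end{equation}
which settles the case $s\ge1$. For $s<1$, put $s_r=\sum_{k:T_k>r}t_k$. Then
\[
\E\big[\max_kB_kT_k\big]=\int_0^\infty\Big[1-\prod_{k:T_k>r}(1-t_k)\Big]dr
\overset{(a)}\ge\int_0^\infty\big[1-(1-s_r/K)^K\big]dr
\overset{(b)}\ge\frac\kappa s\int_0^\infty s_r\,dr=\kappa\bar T .
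\]
Here $(a)$ is the inequality of arithmetic and geometric means, and $(b)$ follows from concavity in $s_r\in[0,s]$. Thus $R_c+\kappa\bar T\le\sigma_Q(t)$ by \eqref{eq:outer}. Together with \eqref{eq:one}, this yields
\[
R_c+s\bar T=\frac{(1-s)(R_c+\kappa\bar T)+(s-\kappa)(R_c+\bar T)}{1-\kappa}
\le\frac1s\left[1-\frac{(1-s)^2}{1-\kappa}\right]\sigma_Q(t)\le\gamma_K\,\sigma_Q(t).
\]

\emph{2. Tightness.} Let $s$ attain \eqref{eq:gamma}. The input consists of bits $A_1,\dots,A_K$, and $Y_k=A_k$. The output $Z$ equals $(k,A_k)$ with probability $s/K$ for each $k$, and is an erasure otherwise. Since $I(U;Z)=\frac sK\sum_k[H(A_k)-H(A_k|U)]$, every tuple in $\mathcal S$ satisfies
\begin{equation}\label{eq:ex}
R_c+\frac sK\sum_kT_k\le s .
\end{equation}

Now use the channel $K$ times, with a uniform $K\times K$ input array $(A_{ki})$. Let $U$ reveal all differences of bits within each of the $K$ diagonals on which $k+i$ is constant modulo $K$. Given $U$, each diagonal carries one free bit. Receiver $Y_k$ sees one entry of every diagonal. Receiver $Z$ sees some entry of a given diagonal with probability $\kappa$. Per channel use, the three bounds in \eqref{eq:S} are therefore $(s-\kappa,1,1)$. For $U=X^K$ they are $(s,0,1)$.

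Mix these two choices with weights $x=(1-s)/(1-\kappa)$ and $1-x$. Since $s-\kappa x=1-x$, the rates $R_c=1-x$ and $R_0=x$ are achievable. For them the left side of \eqref{eq:ex} is $1-(1-s)x=s\gamma_K$.
\end{IEEEproof}

\section{The Capacity Region of Parallel Packet Erasure Channels}
\label{se:er}

\subsection{Capacity Region for Long Packets}
Let $K=2$. The input consists of $L$ packets of $d$ bits. Packet $\ell$ reaches $Y_1$, $Y_2$ and $Z$ with probabilities $a_\ell$, $b_\ell$ and $c_\ell$, independently over $\ell$, and is erased otherwise. Denote the capacity region by $\mathcal C_d$. The subchannels on which $Z$ lies strictly between the other receivers form the sets
\[
\mathcal A=\{\ell:b_\ell<c_\ell<a_\ell\},\qquad\mathcal B=\{\ell:a_\ell<c_\ell<b_\ell\}.
\]
For $\ell\in\mathcal A\cup\mathcal B$, put $\delta_\ell=|a_\ell-b_\ell|$ and $\xi_\ell=(c_\ell-\min(a_\ell,b_\ell))/\delta_\ell$.

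Let $\mathcal P$ be the polytope of nonnegative tuples $(R_c,R_0,R_1,R_2)$ that satisfy
\begin{equation}\label{eq:P}
\begin{gathered}
R_c\le\sum_\ell c_\ell(1-x_\ell)+\sum_{i\in\mathcal A,\,j\in\mathcal B}\mu_{ij}\xi_i\xi_j,\qquad
T_1\le a\cdot x,\qquad T_2\le b\cdot x,\\
R_c+T_1\le\sum_\ell a_\ell,\qquad R_c+T_2\le\sum_\ell b_\ell
\end{gathered}
\end{equation}
for some $x\in[0,1]^L$ and $\mu_{ij}\ge0$ with
\begin{equation}\label{eq:mu}
\sum_{j\in\mathcal B}\mu_{ij}\le\delta_ix_i\quad(i\in\mathcal A),\qquad
\sum_{i\in\mathcal A}\mu_{ij}\le\delta_jx_j\quad(j\in\mathcal B).
\end{equation}

\begin{theorem}\label{th:erasure}
For all $a,b,c\in[0,1]^L$ and every $d$, we have $\mathcal C_d\subseteq d\,\mathcal P$. For every $\epsilon>0$ and all sufficiently large $d$, we have $(1-\epsilon)d\,\mathcal P\subseteq\mathcal C_d$.
\end{theorem}

The code sends the rows of a matrix over a subchannel in $\mathcal A$ and its columns over a subchannel in $\mathcal B$. Receiver $Y_1$ learns only rows and $Y_2$ only columns. Receiver $Z$ learns some of each. These overlap, so the private layer takes up less of its channel. Random masks hide the rows from $Y_2$ and the columns from $Y_1$.

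\begin{lemma}\label{le:product}
Let $q\ge n$ be a prime power, and let $k_1,k_2\ge0$ and $w_1,w_2\ge1$ be integers. There is a linear code with codewords $(A^n,B^n)$, where $A_\tau\in\mathbb F_q^{w_2}$ and $B_\tau\in\mathbb F_q^{w_1}$, with the following property. For a uniform codeword, any $N_1$ of the $A_\tau$ together with any $N_2$ of the $B_\tau$ have entropy
\begin{equation}\label{eq:rank}
w_2\min(N_1,k_1+w_1)+w_1\min(N_2,k_2+w_2)-r_1r_2
\end{equation}
in units of $\log q$, where $r_\nu=\min\big((N_\nu-k_\nu)^+,w_\nu\big)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:erasure}]
All rates are divided by $d$.

\emph{1. Codebook.} Fix $x$ and $\mu$ satisfying \eqref{eq:mu}, a large $n$, and a power of two $q\ge n$. A packet holds $D=\lfloor d/\log_2q\rfloor$ symbols of $\mathbb F_q$. For each $(i,j)\in\mathcal A\times\mathcal B$, take $\lfloor\mu_{ij}D/(\delta_i\delta_jn)\rfloor$ independent copies of the code in Lemma~\ref{le:product}, with
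\[
k_1=\lfloor b_in\rfloor,\quad w_1=\lfloor\delta_in\rfloor,\quad k_2=\lfloor a_jn\rfloor,\quad w_2=\lfloor\delta_jn\rfloor .
\]
At time $\tau$, place $A_\tau$ in packet $i$ and $B_\tau$ in packet $j$. By \eqref{eq:mu}, this occupies at most $x_\ell D$ symbols of packet $\ell$. Add free symbols to every packet until $\lfloor x_\ell D\rfloor$ are occupied, and set the remaining bits to zero. The result is a binary linear code $\mathcal L$ on $n$ channel uses. Let $X^n$ be uniform over all inputs, and let $U$ be its coset modulo $\mathcal L$.

\emph{2. Achievability.} Consider the receiver whose reception probabilities are $\pi\in\{a,b,c\}$. The number of packets it receives on subchannel $\ell$ differs from $n\pi_\ell$ by at most $\sqrt n$ in mean absolute value. Expression \eqref{eq:rank} is $O(n)$-Lipschitz in $(N_1,N_2)$. Since $b_i\le\pi_i\le a_i$ and $a_j\le\pi_j\le b_j$, one copy for the pair $(i,j)$ contributes
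\[
n^2\big[\delta_j\pi_i+\delta_i\pi_j-(\pi_i-b_i)(\pi_j-a_j)\big]+O(n^{3/2})
\]
symbols of entropy given $U$. Add the contributions of all copies and free symbols, and divide by $nd$. As first $d\to\infty$ and then $n\to\infty$, the information that this receiver obtains about $X^n$ given $U$ tends to
\[
\pi\cdot x-\sum_{i,j}\mu_{ij}\frac{(\pi_i-b_i)(\pi_j-a_j)}{\delta_i\delta_j}.
\]
For $Y_1$, $Y_2$ and $Z$ this equals $a\cdot x$, $b\cdot x$ and $c\cdot x-\sum\mu_{ij}\xi_i\xi_j$. Without conditioning, the information is $\sum_\ell\pi_\ell$. Hence the five bounds defining $\mathcal S_n$ tend to those in \eqref{eq:P}. For large $d$, this shows that $1-\epsilon$ times each of the finitely many vertices of $\mathcal P$ is achievable. Time sharing gives $(1-\epsilon)\mathcal P$.

\emph{3. Converse: choice of $x$ and $\mu$.} By Lemma~\ref{le:multi}, it suffices to treat a tuple in $\mathcal S_n$. Let $f$ be the function of Lemma~\ref{le:f} for the $L$ packets, divided by $d$. Then $0\le\partial_\ell f\le1$, the last two constraints of \eqref{eq:P} hold, and
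\begin{equation}\label{eq:frates}
T_1\le f(a),\qquad T_2\le f(b),\qquad R_c\le\sum_\ell c_\ell-f(c).
\end{equation}
Put $p_\ell=\min(a_\ell,b_\ell)$ on $\mathcal A\cup\mathcal B$ and $p_\ell=c_\ell$ elsewhere. For $I\subseteq\mathcal A\cup\mathcal B$, write $v_I=\sum_{\ell\in I}\delta_\ell e_\ell$.

On $\mathcal G=\{\ell:c_\ell\le\min(a_\ell,b_\ell)\}$, set $x_\ell=\partial_\ell f(p)$. Outside $\mathcal A\cup\mathcal B\cup\mathcal G$ we have $c_\ell\ge\max(a_\ell,b_\ell)$, and we set $x_\ell=0$. Order each of $\mathcal A$ and $\mathcal B$ by nonincreasing $\xi_\ell$. For $\ell$ in either set, let $I_\ell$ be the initial segment of that set ending at $\ell$, and put
\[
x_\ell=\big[f(p+v_{I_\ell})-f(p+v_{I_\ell\setminus\{\ell\}})\big]/\delta_\ell .
\]
Every initial segment $I$ then satisfies $f(p+v_I)=f(p)+v_I\cdot x$.

Since the gradient is nonincreasing, $0\le x_\ell\le\partial_\ell f(p)\le1$ for all $\ell$. For the same reason $f(p)\ge p\cdot\nabla f(p)$, so
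\[
\Delta=f(p)-p\cdot x\ge0 .
\]
Starting at the origin, lay consecutive intervals of lengths $\delta_ix_i$, $i\in\mathcal A$, along the half-line in the chosen order. Do the same for $\mathcal B$. Let $\mu_{ij}$ be the length of the intersection of intervals $i$ and $j$. Then \eqref{eq:mu} holds, and initial segments $I\subseteq\mathcal A$ and $J\subseteq\mathcal B$ satisfy
\begin{equation}\label{eq:overlap}
\min(v_I\cdot x,\ v_J\cdot x)=\sum_{i\in I,\,j\in J}\mu_{ij}.
\end{equation}

\emph{4. Converse: the three receivers.} Since $f$ is nondecreasing and its gradient is nonincreasing,
\begin{equation}\label{eq:fa}
f(a)\le f(p+v_{\mathcal A})+\sum_{\ell\in\mathcal G}(a_\ell-p_\ell)x_\ell=\Delta+a\cdot x .
\end{equation}
In the same way $f(b)\le\Delta+b\cdot x$.

Let $\theta,\theta'$ be independent and uniform on $[0,1]$. Put $I=\{i\in\mathcal A:\xi_i>\theta\}$ and $J=\{j\in\mathcal B:\xi_j>\theta'\}$. We claim that every $y\in[0,1]^L$ that agrees with $p$ on $\mathcal A$ satisfies
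\begin{equation}\label{eq:lov}
f\Big(y+\sum_{i\in\mathcal A}\xi_i\delta_ie_i\Big)\ge\E f(y+v_I).
\end{equation}
To see this, raise the coordinates in $\mathcal A$ one at a time in the chosen order. By Lemma~\ref{le:f}, step $i$ increases $f$ by at least $\xi_i[f(y+v_{I_i})-f(y+v_{I_i\setminus\{i\}})]$. The set $I$ is an initial segment that contains $i$ with probability $\xi_i$. These lower bounds therefore sum to $\E f(y+v_I)-f(y)$.

Apply \eqref{eq:lov} on $\mathcal A$ and then its analogue on $\mathcal B$. This gives
\begin{equation}\label{eq:fc}
f(c)\ge\E f(p+v_I+v_J)\overset{(a)}\ge f(p)+\E\max(v_I\cdot x,\ v_J\cdot x)\overset{(b)}=\Delta+c\cdot x-\sum_{i,j}\mu_{ij}\xi_i\xi_j .
\end{equation}
Here $(a)$ holds because $f$ is nondecreasing, and $(b)$ follows from \eqref{eq:overlap} and $c=p+\E[v_I+v_J]$.

\emph{5. Converse: removal of $\Delta$.} Let $r$ be the right side of the first constraint of \eqref{eq:P}. By \eqref{eq:frates}, \eqref{eq:fa} and \eqref{eq:fc},
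\[
R_c\le r-\Delta,\qquad T_1\le a\cdot x+\Delta,\qquad T_2\le b\cdot x+\Delta .
\]
If $r=0$, then $\Delta=0$ and we are done. Otherwise put $\rho=R_c/r$, so that $\Delta\le(1-\rho)r$. Replace $(x,\mu)$ by $x'_\ell=\rho x_\ell+1-\rho$ and $\mu'=\rho\mu$. This preserves \eqref{eq:mu} and changes $r$ to $\rho r=R_c$. Moreover,
\[
a\cdot x'\ge\rho(T_1-\Delta)+(1-\rho)(R_c+T_1)=T_1+\rho\big[(1-\rho)r-\Delta\big]\ge T_1 .
\]
Likewise $b\cdot x'\ge T_2$, so the tuple lies in $\mathcal P$.
\end{IEEEproof}

\subsection{Extensions to a Fixed Number of Letters}

\begin{corollary}\label{co:letters}
Let $K=2$. For every $n_0$ and every $\gamma<9/8$, there is a channel for which $\mathcal C$ is not contained in $\gamma$ times the convex hull of $\mathcal S_1\cup\dots\cup\mathcal S_{n_0}$.
\end{corollary}

\begin{IEEEproof}
Take $a=(3\eta,0)$, $b=(0,3\eta)$ and $c=(\eta,\eta)$ with $\eta>0$ small. For $n\le n_0$, let $h$ be the sum of the entropies, given $U$, of the $2n$ transmitted packets. Subadditivity gives $I(X^n;Y_1^n|U)+I(X^n;Y_2^n|U)\le3\eta h$. The events on which $Z$ receives exactly one packet give $I(X^n;Z^n|U)\ge\eta(1-2n_0\eta)h$. Hence every tuple in $\mathcal S_n$ satisfies
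\[
R_c+\tfrac13(1-2n_0\eta)(T_1+T_2)\le2\eta d .
\]
The choice $x_1=x_2=3/4$ and $\mu_{12}=9\eta/4$ shows that $d\,\mathcal P$ contains the point with $R_c=3\eta d/4$, $R_0=9\eta d/4$ and $R_1=R_2=0$. At this point the ratio of the two sides tends to $9/8$ as $\eta\to0$. Theorem~\ref{th:erasure} completes the proof.
\end{IEEEproof}

\section{Secrecy With More Capable Receivers}
\label{se:sec}

\subsection{Secrecy Model and Criteria}
From now on $R_c=0$, the encoder may randomize, and $Z$ is an eavesdropper. Write $M=(M_0,\dots,M_K)$.

\begin{definition}
Joint secrecy requires $I(M;Z^n)\to0$, and $\mathcal C_{\rm J}$ denotes the resulting capacity region. For $K=2$, individual secrecy requires only $I(M_0M_k;Z^n)\to0$ for $k=1,2$.
\end{definition}

Define the advantage of receiver $k$ by
\[
g_k(X|U)=I(X;Y_k|U)-I(X;Z|U).
\]
We omit a constant $U$, and use the same notation for blocks. We assume that every $Y_k$ is \emph{more capable} than $Z$, that is, $g_k(X)\ge0$ for every input law. Then $C_k=\max g_k(X)$ is the secrecy capacity of receiver $k$ alone \cite{CK}. Consider the following regions of nonnegative tuples $(R_0,\dots,R_K)$:
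\begin{align*}
\mathcal T&=\{T_k\le\alpha_kC_k\text{ for all }k,\text{ for some probability vector }\alpha\},\\
\mathcal J_n&=\{T_k\le\tfrac1ng_k(X^n|U)\text{ for all }k,\text{ for some }(U,X^n)\},\\
\mathcal O&=\{T_k\le C_k\text{ for all }k\}.
\end{align*}
The region $\mathcal T$ describes time division, and $\mathcal J_1$ is the standard single-letter region. In $\mathcal O$, every receiver is served as if it were alone.

\begin{proposition}\label{pr:sec}
For more capable receivers and every $n$, we have $\mathcal T\subseteq\mathcal J_n\subseteq\mathcal C_{\rm J}\subseteq\mathcal O\subseteq K\mathcal T$.
\end{proposition}

\begin{IEEEproof}
For the first inclusion, let $U=k$ with probability $\alpha_k$, and then use i.i.d.\ inputs that attain $C_k$. For the last, take $\alpha_k=1/K$.

The second is standard wiretap coding, applied to blocks. A variable $U$ with rational probabilities can be replaced by a product input on a longer block, so we may take $U$ constant. For each value of $M$, draw an independent i.i.d.\ subcodebook of rate slightly above $I(X;Z)$, and send a uniformly chosen codeword from it. By channel resolvability, the expected leakage tends to zero \cite{BL}. Receiver $k$ knows the other individual messages, so it searches a codebook of rate slightly above $T_k+I(X;Z)$. It succeeds if $T_k<g_k(X)$, and it has nothing to decode if $T_k=0$.

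For the third, Fano's inequality and secrecy give
\[
nT_k\le I(M;Y_k^n)-I(M;Z^n)+o(n)=g_k(X^n)-g_k(X^n|M)+o(n).
\]
By Lemma~\ref{le:tele}, $g_k(X^n)\le nC_k$ and $g_k(X^n|M)\ge0$.
\end{IEEEproof}

\subsection{The Worst-Case Loss Under Joint Secrecy}
Both ends of Proposition~\ref{pr:sec} can be approached on the same channel.

\begin{theorem}\label{th:secrecy}
For every $K\ge2$, $n_0\ge1$ and $\epsilon\in(0,1)$, there is a channel with all receivers more capable than the eavesdropper and all $C_k>0$, such that
\[
\mathcal J_n\subseteq(1+\epsilon)\mathcal T\quad\text{for all }n\le n_0,\qquad\text{while}\qquad(1-\epsilon)\mathcal O\subseteq\mathcal C_{\rm J}.
\]
Consequently, for each fixed $n$, the least $\gamma$ such that $\mathcal C_{\rm J}\subseteq\gamma\mathcal J_n$ for all more capable channels is $K$.
\end{theorem}

\begin{IEEEproof}
\emph{1. Channel.} Fix $p\in(0,1/K]$ and integers $\lambda>m\ge1$. Put $J=\lambda^K$, and let $q\ge2mJ$ be a prime power. Information is measured in units of $\log q$.

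The input is a frame of $2J$ symbols of $\mathbb F_q$. Each receiver sees a uniformly chosen set of $J+D$ symbols together with their positions. The random offset $D$ is generated as follows. Draw a label that equals each of $1,\dots,K$ with probability $p$, and equals $0$ otherwise.
\begin{itemize}
\item For $Z$, label $0$ gives $D=0$. Label $k\ge1$ gives $D=\pm\lambda^k$ with probability $1/(2\lambda)$ each, and $D=0$ otherwise.
\item For $Y_k$, label $k$ gives $D=\pm\lambda^{k-1}$ with probability $1/2$ each. All other labels act as they do for $Z$.
\end{itemize}
All receivers thus see $J$ symbols on average.

\emph{2. One letter.} For an arbitrary input law, let $h(j)$ be the average entropy of a set of $j$ symbols. The increment $u_j=h(j)-h(j-1)$ is the average entropy of the $j$th symbol in a random order, given the earlier ones. Hence $1\ge u_1\ge\dots\ge u_{2J}\ge0$, as in \cite{Han}. For $1\le w\le J$, put
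\[
\psi(w)=\frac{2h(J)-h(J+w)-h(J-w)}{w}=\frac1w\sum_{i=1}^w(u_{J+1-i}-u_{J+i}).
\]
The summands lie in $[0,1]$ and are nondecreasing in $i$. So $\psi$ is nondecreasing, with values in $[0,1]$.

A receiver obtains the information $\E h(J+D)$. Given label $k$, this is $h(J)-\frac12\lambda^{k-1}\psi(\lambda^k)$ for $Z$, and $h(J)-\frac12\lambda^{k-1}\psi(\lambda^{k-1})$ for $Y_k$. With $r_k=p\lambda^{k-1}/2$, we obtain
\[
g_k(X)=r_k\big[\psi(\lambda^k)-\psi(\lambda^{k-1})\big].
\]
Thus every $Y_k$ is more capable than $Z$, and $C_k\le r_k$. The brackets telescope, so every $(U,X)$ satisfies
\begin{equation}\label{eq:simplex}
\sum_kg_k(X|U)/r_k\le1 .
\end{equation}

\emph{3. Few letters.} By Lemma~\ref{le:tele},
\[
g_k(X^n|U)=\sum_ig_k(X_i|U,Y_k^{i-1},Z_{i+1}^n).
\]
The $i$th term is an average, over the sets of positions seen at the other times, of a quantity in $[0,r_k]$. These sets are independent of $(U,X^n)$. At one time, their laws for $Y_k$ and for $Z$ are within total variation distance $p$. Replacing $Y_k^{i-1}$ by $Z^{i-1}$ therefore changes the term by at most $npr_k$. The conditioning then no longer depends on $k$, and \eqref{eq:simplex} gives
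\begin{equation}\label{eq:few}
\sum_kT_k/r_k\le1+Knp\qquad\text{on }\mathcal J_n .
\end{equation}

\emph{4. Many letters.} Let $X^m$ be uniform on a Reed--Solomon code of length $2mJ$ and dimension $mJ$. Let $S$ be the sum of a receiver's $m$ offsets. The symbols it sees have entropy $mJ+\min(S,0)$. Since $S$ is symmetric,
\[
g_k(X^m)=\tfrac12\big(\E|S_Z|-\E|S_{Y_k}|\big).
\]
Use the same labels for both receivers and condition on them. Suppose that label $k$ occurs $m_k$ times. Write $S=S'+S''$, where $S'$ sums the offsets with label $k$. The term $S''$ is independent of $S'$, has the same law for both receivers, and is zero with probability at least $1-m/\lambda$.

An offset of $Z$ with label $k$ can be obtained from one of $Y_k$: multiply it by $\lambda$ with probability $1/\lambda$, and by zero otherwise. This preserves the conditional mean. Jensen's inequality therefore gives
\[
\E|S'_Z+s|\ge\E|S'_{Y_k}+s|\qquad\text{for every }s,
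\]
so we may keep only the contribution of $S''=0$. The event that exactly one offset is nonzero gives $\E|S'_Z|\ge m_k\lambda^{k-1}(1-m/\lambda)$. The second moment gives $\E|S'_{Y_k}|\le\lambda^{k-1}\sqrt{m_k}$. Averaging over the labels, with $\E m_k=mp$ and $\E\sqrt{m_k}\le\sqrt{mp}$, we find
\begin{equation}\label{eq:many}
\tfrac1mg_k(X^m)\ge\beta r_k\quad\text{for all }k,\qquad
\beta=\Big(1-\frac m\lambda\Big)\Big(1-\frac m\lambda-\frac1{\sqrt{mp}}\Big).
\end{equation}

\emph{5. Choice of parameters.} Choose $p$ small, then $m$ large, and then $\lambda$ large, so that $\beta\ge1-\epsilon$ and $(1+Kn_0p)/\beta\le1+\epsilon$. By \eqref{eq:many} and Lemma~\ref{le:tele}, $\beta r_k\le C_k\le r_k$. Now \eqref{eq:few} gives $\mathcal J_n\subseteq(1+\epsilon)\mathcal T$ for $n\le n_0$, and \eqref{eq:many} gives $(1-\epsilon)\mathcal O\subseteq\mathcal J_m\subseteq\mathcal C_{\rm J}$.

On this channel, $\mathcal C_{\rm J}\subseteq\gamma\mathcal J_n$ with $n\le n_0$ forces $\gamma\ge K(1-\epsilon)/(1+\epsilon)$. By Proposition~\ref{pr:sec}, $\gamma=K$ always suffices.
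\end{IEEEproof}

\begin{corollary}
The regions in Theorems 5 and 6 and Corollary 2 of \cite{MSB} are not the capacity regions in general. For each of them and every $\gamma<2$, there is a channel satisfying its hypotheses on which some achievable tuple lies outside $\gamma$ times the stated region.
\end{corollary}

\begin{IEEEproof}
For more capable receivers, every auxiliary variable $V$ satisfies
\begin{equation}\label{eq:prefix}
I(V;Y_k|U)-I(V;Z|U)=g_k(X|U)-g_k(X|U,V)\le g_k(X|U).
\end{equation}
Hence, at $R_c=0$, the joint secrecy regions of Theorem 5 and Corollary 2 of \cite{MSB} lie in $\mathcal J_1$. The individual secrecy region of Theorem 6 there requires $T_k\le g_k(X|U)+\min(R_1,R_2)$, so it also lies in $\mathcal J_1$ when $R_c=R_1=0$.

Take the channel of Theorem~\ref{th:secrecy} with $K=2$, numbered so that $C_1\le C_2$. The tuple $R_0=(1-\epsilon)C_1$, $R_1=0$, $R_2=(1-\epsilon)(C_2-C_1)$ is achievable with joint secrecy, and hence with individual secrecy. It lies outside $\gamma\mathcal J_1$ whenever $\gamma<2(1-\epsilon)/(1+\epsilon)$.
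\end{IEEEproof}

\subsection{A Single Confidential Message}
Let $K=2$ and $R_1=R_2=0$. For more capable receivers, \eqref{eq:prefix} shows that the lower bound of \cite[Theorem 1]{CE} reduces to
\[
R_{\rm CE}=\max_{(U,X)}\min\big(g_1(X|U),g_2(X|U)\big).
\]

\begin{theorem}\label{th:single}
For every $\gamma<3/2$, there is a channel with two more capable receivers for which $R_{\rm CE}>0$ and the secrecy capacity exceeds $\gamma R_{\rm CE}$.
\end{theorem}

\begin{IEEEproof}
The input consists of two pairs of packets in $\mathbb F_q^w$, and information is measured in packets. For each receiver, the channel selects one of the pairs by a fair coin. It then reveals a uniformly chosen set of $N$ packets of that pair, with their positions.
\begin{itemize}
\item For $Z$, the number $N$ is uniform on $\{0,1,2\}$.
\item For $Y_k$ on pair $k$, we have $N=2$ with probability $2/3$ and $N=0$ otherwise. On the other pair, $N=1$.
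\end{itemize}
Let $1\ge u_1\ge u_2\ge0$ be the entropy increments of pair $k$, defined as in the proof of Theorem~\ref{th:secrecy}. On this pair, $Z$ obtains $(2u_1+u_2)/3$. Receiver $Y_k$ obtains $u_2/3$ more than that, and the other receiver obtains $(u_1-u_2)/3$ more. So both receivers are more capable than $Z$, and $g_1+g_2\le1/3$. A uniform input gives $g_1=g_2=1/6$. Therefore $R_{\rm CE}=1/6$.

Now take $n=3w\le q$ and a uniform codeword of Lemma~\ref{le:product} with $k_1=k_2=0$ and $w_1=w_2=w$. At time $\tau$, send the pairs $(P_\tau,P_\tau+A_\tau)$ and $(P'_\tau,P'_\tau+B_\tau)$, where all $P_\tau,P'_\tau$ are independent and uniform. A receiver obtains one independent uniform packet whenever $N\ge1$. It also obtains $A_\tau$ or $B_\tau$ whenever $N=2$.

The first contribution is $5/6$ per channel use for $Y_k$ and $2/3$ for $Z$. For the second, $Y_1$ sees each $A_\tau$ with probability $1/3$ and no $B_\tau$, and $Y_2$ is symmetric. The eavesdropper sees each $A_\tau$ and each $B_\tau$ with probability $1/6$. By \eqref{eq:rank} and the law of large numbers, as $w\to\infty$ the second contribution tends to $1/3$ for $Y_k$, and to $\frac13(\frac12+\frac12-\frac14)=\frac14$ for $Z$. Hence
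\[
\tfrac1ng_k(X^n)\to\tfrac16+\tfrac1{12}=\tfrac32R_{\rm CE},\qquad k=1,2 .
\]
Proposition~\ref{pr:sec} completes the proof.
\end{IEEEproof}

\subsection{Discussion}
\emph{1. A small instance.} In the last channel, a gap already appears with one-bit packets and two letters. Let $A_1=B_2$ and $A_2=B_1$ be independent uniform bits. The second contribution for $Z$ is then $1-(5/6)^2=11/36$ per channel use. The rate $7/36$ is therefore achievable, while $R_{\rm CE}=6/36$.

\emph{2. Less noisy versus more capable.} If the receivers are less noisy than the eavesdropper, each $g_k$ is concave in the input law, and Lemma~\ref{le:tele} gives $\mathcal C_{\rm J}=\mathcal J_1$, as in \cite{CE}. Weakening the hypothesis to more capable raises the worst-case factor from $1$ to $K$.

\emph{3. Limits of the results.} The capacities $C_k$ in Theorem~\ref{th:secrecy} have very different sizes, so that theorem concerns unequal rates. For a single message and two more capable receivers, we have shown only that the worst-case factor lies in $[3/2,2]$. Theorem~\ref{th:erasure} does not determine the capacity region at a fixed packet length.

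\section{Conclusion}
We determined the worst-case loss of the standard single-letter regions for BCs with degraded message sets and message cognition. With two cognizant receivers and no secrecy, superposition coding always achieves $8/9$ of the capacity region, and no larger fraction can be guaranteed. On parallel erasure channels with long packets, product codes recover the whole loss. Under joint secrecy with more capable receivers and no public message, the guaranteed fraction falls to $1/2$. Neither fraction improves with any fixed number of letters.

\appendix

\subsection{Proof of Lemma~\ref{le:multi}}
Achievability is superposition coding \cite{KM,MSB}, applied to blocks of $n$ letters. The cloud center carries $M_c$ and the satellite carries all other messages. Because of its side information, receiver $k$ searches satellites of rate $T_k$ in each cloud. This gives \eqref{eq:S}.

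For the converse, take $U=M_c$, and let $\tilde M$ be the side information of receiver $k$. Up to terms $o(n)$, Fano's inequality gives $nR_c\le I(U;Z^n)$ and
\begin{align*}
nT_k&\le I(M_0M_k;Y_k^n|M_c\tilde M)\le I(X^n;Y_k^n|U),\\
n(R_c+T_k)&\le I(M_cM_0M_k;Y_k^n|\tilde M)\le I(X^n;Y_k^n).
\end{align*}
The tuple is therefore within $o(1)$ of $\mathcal S_n$.

\subsection{Proof of Lemma~\ref{le:tele}}
This is a form of the sum identity of \cite{CK}. By the chain rule and memorylessness,
\[
I(X^n;W^iZ_{i+1}^n|U)-I(X^n;W^{i-1}Z_i^n|U)=I(X_i;W_i|U_i)-I(X_i;Z_i|U_i).
\]
Summing over $i$ proves the claim.

\subsection{Proof of Lemma~\ref{le:f}}
For a fixed set $S$, let $\phi(S)=I(X^n;V_S|U)$. Then $nf(p)=\E\phi(S)$ is a polynomial that vanishes at $0$. Adding a new pair $(\ell,i)$ to $S$ increases $\phi$ by
\[
H(V_{\ell i}|U,V_S)-H(V_{\ell i}|X_i).
\]
This increment lies in $[0,\log|\mathcal V_\ell|]$ and is nonincreasing in $S$. The derivative $n\,\partial_\ell f(p)$ is the sum over $i$ of its expectation at the random set $S\setminus\{(\ell,i)\}$. If $p\le p'$, the two random sets can be coupled so that the first is contained in the second. The claims follow.

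\subsection{Proof of Lemma~\ref{le:product}}
Let $G$, $G_1$ and $G_2$ be independent uniform matrices over $\mathbb F_q$, of sizes $w_1\times w_2$, $k_1\times w_2$ and $k_2\times w_1$. For distinct $\omega_1,\dots,\omega_n\in\mathbb F_q$, put
\[
A_\tau=(1,\omega_\tau,\dots,\omega_\tau^{k_1+w_1-1})\begin{pmatrix}G_1\\G\end{pmatrix},\qquad
B_\tau=(1,\omega_\tau,\dots,\omega_\tau^{k_2+w_2-1})\begin{pmatrix}G_2\\G^{\mathsf T}\end{pmatrix}.
\]
The coefficient vectors of $N_1$ of the $A_\tau$ form a Vandermonde matrix of rank $\min(N_1,k_1+w_1)$. Its first $k_1$ columns have rank $\min(N_1,k_1)$. Row operations therefore split these observations into two parts. One consists of $\min(N_1,k_1)$ vectors that are jointly uniform and independent of $(G,G_2)$. The other is $E_1G$, where $E_1$ has full row rank $r_1$.

In the same way, the observed $B_\tau$ give $\min(N_2,k_2)$ jointly uniform vectors independent of $(G,G_1)$, together with $GE_2^{\mathsf T}$, where $E_2$ has full row rank $r_2$. After a change of bases, $(E_1G,GE_2^{\mathsf T})$ consists of $r_1$ rows and $r_2$ columns of a uniform matrix. Its entropy is $r_1w_2+r_2w_1-r_1r_2$. Adding $w_2\min(N_1,k_1)+w_1\min(N_2,k_2)$ gives \eqref{eq:rank}.

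\begin{thebibliography}{99}
\bibitem{KM} J. K\"orner and K. Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, no. 1, 1977.
\bibitem{DT} S. Diggavi and D. Tse, ``On opportunistic codes and broadcast codes with degraded message sets,'' in \emph{Proc. IEEE ITW}, 2006.
\bibitem{SV} M. Salman and M. K. Varanasi, ``Capacity results for the $K$-user broadcast channel with two nested multicast messages,'' arXiv:1812.10520.
\bibitem{NE} C. Nair and A. El Gamal, ``The capacity region of a class of three-receiver broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 10, 2009.
\bibitem{NW} C. Nair and Z. V. Wang, ``On the inner and outer bounds of 3-receiver broadcast channels with 2-degraded message sets,'' arXiv:0806.4415.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
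\bibitem{NY} C. Nair and M. Yazdanpanah, ``Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 3, 1978.
\bibitem{CE} Y.-K. Chia and A. El Gamal, ``3-receiver broadcast channels with common and confidential messages,'' arXiv:0910.1407.
\bibitem{KTW} A. Khisti, A. Tchamkerten, and G. Wornell, ``Secure broadcasting,'' arXiv:cs/0702093.
\bibitem{MSB} A. S. Mansour, R. F. Schaefer, and H. Boche, ``On the capacity of broadcast channels with degraded message sets and message cognition under different secrecy constraints,'' arXiv:1501.04490.
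\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2, 2022.
\bibitem{Lov} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{CCPV} G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, 2011.
\bibitem{ADSY} S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, ``Price of correlations in stochastic optimization,'' \emph{Oper. Res.}, vol. 60, no. 1, 2012.
\bibitem{Elias} P. Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol. 4, 1954.
\bibitem{BM} G. R. Blakley and C. Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.
\bibitem{BL} M. R. Bloch and J. N. Laneman, ``Strong secrecy from channel resolvability,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 12, 2013.
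\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol. 36, no. 2, 1978.
\end{thebibliography}

\end{document}
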